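# The Price of Adversarial Robustness in Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is trained on correctly noised data, but during sampling it reads inputs that contain errors. Wang et al. (2025) proposed Adversarial Training (AT) as a remedy. This can only work if some denoiser is both robust and accurate. We prove that for masked diffusion such a denoiser exists for every data distribution.

Suppose that at each step an adversary sees the clean sequence and the mask, and rewrites a fraction $\rho$ of the tokens. For a fixed vocabulary and sufficiently many steps, the optimal AT loss exceeds the entropy by $O(\sqrt{\rho\log(1/\rho)})$ per token, whatever the sequence length. A matching lower bound shows that this rate is optimal. The guarantee passes to the likelihood of the attacked sampler and does not accumulate over steps. In contrast, standard training can be broken by one wrong token, and training with random input noise by logarithmically many. We also prove an upper bound of the same order for uniform-state diffusion under squared loss.

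## 1 Introduction

Diffusion models generate data by applying a denoiser many times. During training, the denoiser sees outputs of the forward process. During sampling, its input also carries earlier mistakes. This mismatch is known as exposure bias (Bengio et al., 2015; Ning et al., 2023). Wang et al. (2025) address it for Gaussian diffusion through Distributionally Robust Optimization (DRO). They arrive at an AT objective in which the denoiser must recover the clean data from the worst nearby input.

Their sampling guarantees (Proposition 5 and Theorem 3 there) are informative when the robust loss is small. They leave open whether it can be small. In classification, robustness can conflict with accuracy (Tsipras et al., 2019) and can require more data (Schmidt et al., 2018). They also find experimentally that AT beats random input perturbation, which raises the question of whether the two differ in principle.

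We answer these questions for token sequences, where exposure bias was first studied. Here no continuity argument is available, because one wrong token can change every prediction. Let $d$ be the sequence length, $N$ the vocabulary size and $T$ the number of steps. The adversary may rewrite $\rho d$ tokens at each step. Our contributions are the following.

- **A bound for every distribution.** An explicit denoiser has AT and DRO losses within $O\big(\sqrt{\rho\log(eN/\rho)}+1/T\big)\,d\log N$ of the entropy (Theorem 1). The same quantity bounds the KL divergence from the data to the attacked sampler.
- **A matching lower bound.** For some distributions, every denoiser loses $\Omega\big(\sqrt{\rho\log(1/\rho)}\big)\,d\log N$ (Theorem 2).
- **No extra data.** Every generative model has a robust counterpart whose log-likelihood is nearly as large on every sequence (Corollary 1).
- **A separation.** The exact minimizers of standard training and of randomly perturbed training can both lose $\Omega(d)$ under $O(\log d)$ corruptions (Proposition 2).
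- **Other forward processes.** An analogous upper bound holds for uniform-state diffusion under squared loss (Theorem 3).

## 2 Related Work

**Distribution Mismatch in Discrete Diffusion.** We use the masked diffusion models of Austin et al. (2021), Sahoo et al. (2024) and Shi et al. (2024). With uncorrupted inputs, their KL error is $O(d\log N/T)$ (Li and Cai, 2025; Chen et al., 2025). Their response to corrupted context has been studied experimentally (Yu et al., 2026; Yadav et al., 2026). We know of no earlier distribution-free bound on their loss under a constant fraction of adversarial tokens.

**Adversarial Training and DRO.** For Gaussian noise, Krainovic et al. (2023) show that random input noise gives the optimal robust linear denoiser for signals in a subspace. Luo et al. (2026) determine the cost of a Wasserstein shift applied to the data before noising. Our adversary acts after noising and chooses a new attack at each level.

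Randomized ablation (Levine and Feizi, 2020) certifies a prediction through the event that every corrupted token is erased. Against $r$ corruptions, it can retain only an $O(1/r)$ fraction of the input. Blanc and Valiant (2025) reduce adaptive to oblivious corruption by subsampling, at a polynomial cost in sample size. Our denoiser also erases tokens at random, but it retains almost all of them.

**Borrowed Tools.** Identity (1) is the area theorem of coding theory (Ashikhmin et al., 2004). Controlling cumulative prediction error through a dominating mixture goes back to Solomonoff (1978). Averaging two likelihoods is a standard device in likelihood theory (van de Geer, 2000). The atoms in Proposition 2(b) follow the rejection-sampling idea of Harsha et al. (2010).

## 3 Preliminary

**Masked Diffusion Models.** Logarithms are natural. Let $V=\mathbb Z_N$ with $N\ge2$, and let $x_0=(x_0^1,\dots,x_0^d)$ have law $q$ on $V^d$ and entropy $H(q)$. Draw independent $\tau_i\sim\mathrm{Unif}(0,1)$. At time $t$, the positions in $M_t=\{i:\tau_i\le t\}$ are masked, which gives $x_t$. We write $x_t^{-i}$ when position $i$ is masked as well.

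For a partly masked sequence $y$, let $q(y)$ be the probability of its visible tokens. Let $q^i(\cdot\mid y)$ be the conditional law of token $i$ given those tokens. Apply the chain rule in order of decreasing $\tau_i$ and condition on $\tau_i=s$. For any distribution $p$, this gives

$$\mathbb E\log\frac1{p(x_0)}=\int_0^1\sum_i\mathbb E\log\frac1{p^i(x_0^i\mid x_s^{-i})}\,ds.\tag{1}$$

For $p=q$, call the integrand $g(s)$. It is nondecreasing and lies in $[0,d\log N]$. With $t_k=k/T$, it follows that

$$H(q)\le\frac1T\sum_{k=1}^Tg(t_k)\le H(q)+\frac{d\log N}T.\tag{2}$$

A denoiser $D$ returns a distribution $D_k^i(\cdot\mid u)$ on $V$ for each step $k$, input $u$ and masked position $i$. The sampler starts fully masked. For $k=T,\dots,1$, it selects each masked position with probability $1/k$ and fills the selected positions independently using $D_k$.

**Adversarial Objectives.** Let $B_r(y)$ contain the sequences that have the same mask as $y$ and differ from it in at most $r$ tokens. The token version of objective (14) of Wang et al. (2025) is $\mathcal L_r(D)=\mathbb E_{x\sim q}\mathcal L_r(D;x)$, where

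$$\mathcal L_r(D;x)=\sum_{k=1}^T\frac1k\,\mathbb E\Big[\max_{u\in B_r(x_{t_k})}\sum_{i\in M_{t_k}}\log\frac1{D_k^i(x_0^i\mid u)}\;\Big|\;x_0=x\Big].\tag{3}$$

For $r=0$, this is the usual variational bound. Its minimum is the middle term of (2), attained by the exact denoiser $q^i$.

The DRO loss $\mathcal L_r^{\mathrm{DRO}}(D)$ allows a stronger adversary. At each step, we take the supremum of the expected loss over random inputs $u$ drawn given $(x_0,M_{t_k})$. These inputs must have mask $M_{t_k}$ and *expected* Hamming distance at most $r$ from $x_{t_k}$. Thus $\mathcal L_r\le\mathcal L_r^{\mathrm{DRO}}$.

**Random Perturbation.** For $1\le r\le d/2$, set

$$\rho=r/d,\qquad\kappa=\rho\log(eN/\rho),\qquad K=\kappa d.$$

Let $\tilde q$ be the law obtained by replacing each token, with probability $\rho$, by a uniform symbol. This adds independent noise in $\mathbb Z_N^d$, whose law we denote by $\nu$. Write $|\delta|$ for the number of nonzero entries of $\delta$, and let addition leave masks unchanged. Then

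$$\tilde q(y+\delta)\ge\nu(\delta)\,q(y),\qquad\text{and}\qquad\mathbb E\log\frac1{\nu(\delta)}\le K\ \text{ whenever }\mathbb E|\delta|\le r.\tag{4}$$

For the second claim, use $\log\frac1{\nu(\delta)}\le|\delta|\log\frac N\rho+(d-|\delta|)\log\frac1{1-\rho}$. The right side is affine and increasing in $|\delta|$, and $(1-\rho)\log\frac1{1-\rho}\le\rho$.

## 4 Adversarial Training of Masked Diffusion Models

We first explain what the AT loss certifies and why the usual alternatives do not make it small. We then determine its worst-case optimal value. The proofs are in Appendix A.

### 4.1 Why Is Adversarial Training Needed?

An *$r$-attack* on the sampler replaces the denoiser's input, at every step, by an element of $B_r(\text{current state})$. It may use the whole history and its own randomness, and it acts before the positions for that step are selected. Let $p_{\mathrm{att}}$ be the resulting output law.

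This also models up to $r$ wrong tokens written permanently into the state. In that case, the actual output is within Hamming distance $r$ of a sample from $p_{\mathrm{att}}$.

**Proposition 1.** *For every denoiser, every $r$-attack and every $x$, we have $\log(1/p_{\mathrm{att}}(x))\le\mathcal L_r(D;x)$. Hence*

$$D_{KL}(q\,\|\,p_{\mathrm{att}})\le\mathcal L_r(D)-H(q).$$

Neither perfect standard training nor perfect training on randomly perturbed data makes this bound small.

**Proposition 2.** *Let $T\ge2$.*

*(a) For some $q$, a $1$-attack on the exact denoiser gives $D_{KL}(q\,\|\,p_{\mathrm{att}})\ge d/7-\log(2T)$.*

*(b) Fix a perturbation rate $\lambda\in(0,1)$. For all large $d$, there is a binary distribution $q$ such that the exact denoiser $D$ of the $\lambda$-perturbed data satisfies*

$$\mathcal L_r(D)\ge H(q)+(1-\lambda)^2d/100\qquad\text{for }r=\lceil C_\lambda\log d\rceil.$$

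### 4.2 Distributional Robustness by Re-masking

Random perturbation becomes sufficient after one further operation: masking a random additional part of the input.

**Algorithm 1: Re-masked denoiser at step $k$, on input $u$**

1. Set $t=t_k$. If $t<4\kappa$, predict the uniform distribution and stop.
2. Set $h=\sqrt{\kappa/t}$. Draw an exponential variable $\Delta$ with mean $h$, and set $s=te^\Delta$.
3. If $s\ge1$, predict the uniform distribution and stop.
4. Mask each visible token of $u$ independently with probability $(s-t)/(1-t)$, obtaining $u'$. Predict $\tilde q^i(\cdot\mid u')$.

We define $D_k^i(\cdot\mid u)$ as the expectation of this prediction. It is therefore deterministic and known to the adversary.

**Theorem 1.** *For every distribution $q$ on $V^d$, every $T\ge1$ and every $1\le r\le d/2$, this denoiser satisfies*

$$\mathcal L_r(D)\le\mathcal L_r^{\mathrm{DRO}}(D)\le H(q)+\varepsilon\,d\log N,\qquad\varepsilon=160\sqrt{\rho\log\frac{eN}\rho}+\frac{14}T.$$

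Together with Proposition 1, this shows that any denoiser within $\epsilon_{\mathrm{opt}}$ of minimizing the AT loss satisfies

$$D_{KL}(q\,\|\,p_{\mathrm{att}})\le\varepsilon\,d\log N+\epsilon_{\mathrm{opt}}$$

under every $r$-attack. The attack may make $rT$ substitutions in total, yet the bound does not grow with $T$.

The square root has the following origin, ignoring factors of $\log N$. One corruption can add only $O(K)$ to the loss over all noise levels together, but the adversary can concentrate this damage at the current level. Averaging over a window of width $h$ dilutes it to $K/h$. The extra masks cost about $hd$, and the two terms balance at $\sqrt{Kd}$.

The proof must overcome two difficulties. First, the adversary sees the mask and can aim at exactly the tokens being scored. Second, logarithmic loss is very sensitive to confident mistakes. Lemma 1 handles the first. The exponential law of $\Delta$ handles the second without an extra logarithm.

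A minimax argument removes the need to know $q$.

**Corollary 1.** *For every distribution $p$ on $V^d$, there is a denoiser with $\mathcal L_r(D;x)\le\log(1/p(x))+\varepsilon d\log N$ for all $x$. Under every $r$-attack, its sampler satisfies*

$$p_{\mathrm{att}}(x)\ge N^{-\varepsilon d}\,p(x)\qquad\text{for all }x.$$

Here $p$ can be any learned model, including an autoregressive one. Up to the stated price, robust learning therefore needs no more data than density estimation.

### 4.3 Can the Price Be Reduced?

Random noise raises the entropy by at most $K$, which is $O(\rho\log(1/\rho))$ per token for fixed $N$. Adversarial noise can cost the square root of this.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N,T\ge2$ and $0<\rho\le1/2$. For all sufficiently large $d$, there is a distribution $q$ on $V^d$ such that every denoiser satisfies*

$$\mathcal L_{\lfloor\rho d\rfloor}(D)\ge H(q)+c\sqrt{\rho\log(1/\rho)}\;d\log N.$$

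Suppose that $\log N=O(\log(1/\rho))$, that $T\ge\rho^{-1/2}$, and that $d$ is large. Theorems 1 and 2 then give

$$\sup_q\ \min_D\ \frac{\mathcal L_r(D)-H(q)}{d\log N}=\Theta\Big(\sqrt{\rho\log(1/\rho)}\Big).$$

The same holds for $\mathcal L_r^{\mathrm{DRO}}$, so AT and DRO have the same worst-case price up to constants.

## 5 Adversarial Training under Uniform-State Diffusion

The phenomenon does not require a mask symbol. Let $\mu$ be any distribution on $V$. Obtain $y_t$ by replacing each token of $x_0$, independently with probability $t$, by a draw from $\mu$. Uniform-state diffusion is the case of uniform $\mu$. Write $\mathbf 1_a$ for the one-hot vector of $a$. The clean Bayes risk under squared loss is

$$m(t)=\sum_i\mathbb E\big\|\mathbf 1_{x_0^i}-\mathbb E[\mathbf 1_{x_0^i}\mid y_t]\big\|^2.$$

**Theorem 3.** *For all $q,\mu$ and all $t,h>0$ with $t+h\le1$, there is a denoiser $D$ with the following property. If $u$ is coupled arbitrarily with $(x_0,y_t)$ and $\mathbb E|u-y_t|\le r$, then*

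$$\sum_i\mathbb E\|D^i(u)-\mathbf 1_{x_0^i}\|^2\le m(t+h)+\frac{160K}{(1-t)^2h}.$$

The proof is in Appendix B. The function $m$ is nondecreasing and lies in $[0,d]$. Taking $h=\sqrt\kappa$ therefore gives an excess risk of $O(\sqrt\kappa)$ per token as $\kappa\to0$, averaged over any fixed interval $(0,t_*]$ with $t_*<1$.

## 6 Conclusion

For every data distribution, masked diffusion can withstand a small constant fraction of adversarial tokens at a small cost in loss per token. For a fixed vocabulary, the worst-case cost has order exactly $\sqrt{\rho\log(1/\rho)}$.

The results have several limits:

- The sampling guarantee concerns log-likelihood per token. It does not imply that a typical sample is good.
- Theorem 2 bounds the AT objective from below, not the sampler's KL error.
- Algorithm 1 uses exact conditionals, Corollary 1 makes no efficiency claim, and the constants are not optimized.
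- For large vocabularies, the two bounds differ by a factor of order $\sqrt{1+\log N/\log(1/\rho)}$.

## Appendix A: Proofs in Section 4

### A.1 Proof of Proposition 1

Condition on the attack's own randomness. The sampler's masks have the law of $(M_{t_k})_k$. Let $u_k$ be the attack's response to the history determined by $x$ and the masks $M_{t_T},\dots,M_{t_k}$. Then

$$p_{\mathrm{att}}(x)=\mathbb E\prod_k\ \prod_{i\in M_{t_k}\setminus M_{t_{k-1}}}D_k^i(x^i\mid u_k).$$

Apply Jensen's inequality to $-\log$. Given the history, each $i\in M_{t_k}$ is selected with probability $1/k$. Bounding the loss at $u_k$ by its maximum over the ball gives $p_{\mathrm{att}}(x)\ge e^{-\mathcal L_r(D;x)}$. This bound survives averaging over the attack's randomness. ∎

### A.2 Proof of Proposition 2

**(a)** Let $q$ be the equal mixture of the all-zero sequence and the uniform law. Whenever a token is visible, the attack makes one visible token nonzero. The exact denoiser then predicts uniformly. So every token after the first nonempty batch is uniform.

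Let $n_k\sim\mathrm{Bin}(d,1/T)$ be the size of batch $k$. Then

$$p_{\mathrm{att}}(\mathbf 0)\le\sum_k\mathbb E\,2^{-(d-n_k)}\le T(3/4)^d.$$

Data processing gives $D_{KL}(q\|p_{\mathrm{att}})\ge\frac12\log\frac1{p_{\mathrm{att}}(\mathbf 0)}-\log2$, which proves the claim.

**(b)** Use the alphabet $\{\pm1\}$ and set $\theta=1-\lambda$. Draw independent uniform atoms $c_j\in\{\pm1\}^d$ for $1\le j\le2^{d+2}$, and let $Z=\sum_j1/j\le2d$. Let $q$ give weight $1-1/d$ to the uniform law and weight $1/(jdZ)$ to $c_j$.

For an input $u$ with visible set $A$, define

$$\Lambda_j(u)=\prod_{i\in A}(1+\theta u^ic_j^i),\qquad w_j(u)=\frac{\Lambda_j(u)/(jdZ)}{1-1/d+\sum_l\Lambda_l(u)/(ldZ)}.$$

The denoiser predicts the mean $b^i=\theta\sum_jw_jc_j^i$ at a masked position $i$.

We first evaluate its loss on uniform $x_0$. Our attack will use only the visible coordinates of $x_0$ and of the atoms. The expected loss at $i$ is then

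$$\log2-\tfrac12\mathbb E\log(1-(b^i)^2)\ \ge\ \log2+\frac{\theta^2}2\,\mathbb E\sum_jw_j^2,\tag{5}$$

where the last step averages over the masked coordinates of the atoms.

Fix a clean input $y$ with $|A|\ge d/4$. Call $j$ a *hit* if $\Lambda_j(y)\ge j/4$ and $c_j$ disagrees with $y$ in at least $r$ visible positions. Weighting the law of $c_1$ by $\Lambda_1(y)$ makes the number of disagreements $\mathrm{Bin}(|A|,\lambda/2)$. Since $4\Lambda_1\le2^{d+2}$ and $r=O(\log d)$, for large $d$ we have

$$\sum_j\mathbb P(j\text{ is a hit})=\mathbb E\big[\lfloor4\Lambda_1\rfloor;\ \text{at least }r\text{ disagreements}\big]\ge4\,\mathbb P(\mathrm{Bin}(|A|,\lambda/2)\ge r)-1\ge1.$$

By independence, a hit exists with probability at least $1/2$. Each index is a hit with probability at most $2\mathbb E\sqrt{\Lambda_1}$, which is exponentially small in $d$ and hence at most $1/2$.

Let $j$ be the first hit. Form $u$ by changing the first $r$ disagreements to agree with $c_j$. For large enough $C_\lambda$, the numerator of $w_j(u)$ is at least

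$$\frac1{8d^2}\Big(\frac{1+\theta}{1-\theta}\Big)^r\ge4.$$

Given $j$ and $c_j$, every other atom is uniform, possibly conditioned on an event of probability at least $1/2$. So the rest of the denominator has conditional mean at most $2$. By Markov's inequality, it is at most $4$ with probability at least $1/2$. Altogether, some weight is at least $1/2$ with probability at least $1/4$, and the excess in (5) is at least $\theta^2/32$.

At least $T/3$ steps have $t_k\le1/2$. At those steps, $\mathbb P(|A|\ge d/4\mid i\in M_{t_k})\to1$ uniformly. The total loss on uniform data, averaged over the atoms, is therefore at least $d\log2+(1-o(1))\theta^2d/96$. For some choice of atoms, $\mathcal L_r(D)$ is at least $1-1/d$ times this value. Finally, $H(q)\le d\log2$. ∎

### A.3 Proof of Theorem 1

Let $\delta\in\mathbb Z_N^d$ be coupled arbitrarily with $(x_0,\tau)$, with $\mathbb E|\delta|\le r$. For $s\le1$ and $i\in M_s$, define

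$$P_i(s)=q^i(x_0^i\mid x_s),\qquad\tilde P_i(s)=\tilde q^i(x_0^i+\delta^i\mid x_s+\delta),\qquad\ell_i(s)=\log\frac{P_i(s)}{\tilde P_i(s)}.$$

Also let $\psi(\ell)=1-\operatorname{sech}(\ell/2)\ge0$. The first lemma bounds the effect of one corruption over all noise levels.

**Lemma 1.** *For every deterministic interval $I\subset[0,1]$,*

$$\mathbb E\int_0^1\sum_{i\in M_s}\psi(\ell_i(s))\frac{ds}s\le\frac52K,\qquad\mathbb E\int_I\sum_{i\in M_s}\tanh\frac{\ell_i(s)}2\,\frac{ds}s\le\frac72K.$$

*Proof.* We use a selection principle. Suppose integrable variables $W(\delta')$ satisfy $\mathbb Ee^{W(\delta')}\le1$ for each fixed $\delta'$. Then the random $\delta$ satisfies

$$\mathbb EW(\delta)\le\mathbb E\log\frac1{\nu(\delta)}+\mathbb E\log\sum_{\delta'}\nu(\delta')e^{W(\delta')}\le K,\tag{6}$$

by (4) and Jensen's inequality. For a function $F(s,\ell)$, write

$$\mathcal N(F)=\sum_iF(\tau_i,\ell_i(\tau_i)),\qquad\mathcal A(F)=\int_0^1\sum_{i\in M_s}F(s,\ell_i(s))\frac{ds}s.$$

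We apply (6) three times.

*First,* the chain rule gives

$$\Lambda(s):=\sum_{i:\tau_i>s}\ell_i(\tau_i)=\log\frac{q(x_s)}{\tilde q(x_s+\delta)}.$$

By (4), $\mathbb E\Lambda(s)\le K$. For fixed $\delta$, we have $\mathbb Ee^{-\Lambda(s)}\le1$, so (6) gives $\mathbb E\Lambda(s)\ge-K$. Hence

$$\mathbb E\mathcal N(\ell)\le K,\qquad\mathbb E\mathcal N(\mathbb 1_I\,\ell)\le2K.\tag{7}$$

*Second,* fix $\delta$ and $\tau$. As a function of $x_0$, the product $\prod_i\frac12(P_i(\tau_i)+\tilde P_i(\tau_i))$ is a product of successive conditional distributions. It therefore sums to at most one over the support of $q$. Its ratio to $q(x_0)$ is $\exp\mathcal N(\log\frac{1+e^{-\ell}}2)$, so (6) applies to this exponent. Since $\log\cosh\frac\ell2=\frac\ell2+\log\frac{1+e^{-\ell}}2$, we obtain

$$\mathbb E\mathcal N(\log\cosh(\ell/2))\le\tfrac32K.\tag{8}$$

*Third,* fix $\delta$ and $x_0$. In the time variable $\log(1/s)$, each masked token is revealed at rate one. The processes $\ell_i$ are bounded and predictable. For bounded predictable $F$, the process $\exp(-\mathcal N(F)+\mathcal A(1-e^{-F}))$, with the sum and integral taken up to the current time, is a nonnegative local martingale starting at one (Brémaud, 1981, Chapter VI). Its terminal value has mean at most one. By (6),

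$$\mathbb E\mathcal A(1-e^{-F})\le\mathbb E\mathcal N(F)+K.$$

Taking $F=\log\cosh(\ell/2)$ and using (8) proves the first claim. Taking $F=\mathbb 1_I\,(\ell/2+\log\cosh(\ell/2))$ gives $1-e^{-F}=\mathbb 1_I\tanh(\ell/2)$. Then (7) and (8) prove the second. ∎

The next lemma bounds the cost of re-masking clean data. Set

$$L=1+2\log_2N\ge3,\qquad\gamma=\frac1{L-1}\le\frac12,$$

so that $N^\gamma=\sqrt2$. For $s>1$, define $P_i(s)=\tilde P_i(s)=1/N$ and $\ell_i(s)=0$.

**Lemma 2.** *There is a positive measure $\Gamma$ on $[0,1]$, of mass at most one and depending only on $q$, such that for $t\le1$ and $s\ge t$,*

$$\mathbb E\sum_{i\in M_t}\Big[\Big(\frac{P_i(t)}{P_i(s)}\Big)^\gamma-1\Big]\le3td\,\Gamma([t,s]).$$

*Proof.* Fix $i$. For $s\le1$, let $\pi_s=q^i(\cdot\mid x_s^{-i})$ and $G_i(s)=\mathbb E\sum_a\pi_s(a)^{1-\gamma}\in[1,\sqrt2]$. As $s$ decreases, $\pi_s$ is a martingale. Define the nonnegative functions

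$$\phi_+(R)=R^{1+\gamma}-1-(1+\gamma)(R-1),\qquad\phi_-(R)=1+(1-\gamma)(R-1)-R^{1-\gamma}.$$

Both vanish at $1$, and $\phi_+'(R)=\frac{1+\gamma}{1-\gamma}R^\gamma\phi_-'(R)$. Hence $\phi_+(R)\le3\max(1,R)^\gamma\phi_-(R)$.

For $t\le s\le1$ and $\pi_s(a)>0$, let $R_a=\pi_t(a)/\pi_s(a)$. This ratio is at most $1/\pi_s(a)$ and has mean one given $x_s^{-i}$. Therefore

$$\mathbb E\Big(\frac{\pi_t(x_0^i)}{\pi_s(x_0^i)}\Big)^\gamma-1=\mathbb E\sum_a\pi_s(a)\phi_+(R_a)\le3\,\mathbb E\sum_a\pi_s(a)^{1-\gamma}\phi_-(R_a)=3\big(G_i(s)-G_i(t)\big).$$

In particular, $G_i$ is nondecreasing. The event $i\in M_t$ has probability $t$ and is independent of the variables in this display. For $s>1$, we have $(P_i(t)/P_i(s))^\gamma-1\le\sqrt2-1$. So we may take $\Gamma$ to be the Stieltjes measure of $\frac1d\sum_iG_i$, plus an atom of mass $1/2$ at $1$. ∎

*Proof of Theorem 1.* If $\kappa>1/4$, the denoiser is uniform and the claim is immediate. Assume $\kappa\le1/4$.

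**Step 1: reduction to one masking path.** Fix a step with $t=t_k\ge4\kappa$, so that $h\le1/2$. Let $u$ be any input allowed in the DRO loss, and let $\mathcal R_k$ be its expected loss summed over $M_t$. Write $u=x_t+\delta$, with $\delta=0$ on $M_t$.

Given $(x_0,M_t,u)$, the times of the visible tokens are independent and uniform on $(t,1)$. Thus $x_s+\delta$ has the law of the re-masked input. Write $\langle\cdot\rangle$ for the average over $s=te^\Delta$. Jensen's inequality gives

$$\mathcal R_k\le\mathbb E\sum_{i\in M_t}-\log\langle\tilde P_i\rangle.$$

**Step 2: a deterministic inequality.** Drop the index $i$. Hölder's inequality gives $\langle e^{-\ell/L}\rangle\le\langle\tilde P\rangle^{1/L}\langle P^{-\gamma}\rangle^{1-1/L}$. Hence

$$-\log\langle\tilde P\rangle\le\frac1\gamma\log\langle P^{-\gamma}\rangle-L\log\langle e^{-\ell/L}\rangle.\tag{9}$$

By $\log z\le z-1$, the first term is at most

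$$\log\frac1{P(t)}+\frac1\gamma\big\langle(P(t)/P)^\gamma-1\big\rangle.\tag{10}$$

For the second term, let $b=\langle\mathbb 1\{\ell>L\}\rangle$. Since $\langle e^{-\ell/L}\rangle\ge(1-b)/e$,

$$\langle e^{-\min(\ell,L)/L}\rangle\le\langle e^{-\ell/L}\rangle+\frac be\le\frac{\langle e^{-\ell/L}\rangle}{1-b}.$$

By Jensen's inequality, the second term of (9) is at most $\langle\min(\ell,L)\rangle+L\log\frac1{1-b}$.

A set of Lebesgue measure $B$ contains $\Delta$ with probability at most $1-e^{-B/h}$. Also $\psi(\ell)>1/2$ for $\ell>3$. Thus

$$\log\frac1{1-b}\le\frac1h\int_t^1\mathbb 1\{\ell>L\}\frac{ds}s\le\frac2h\int_t^1\psi(\ell)\frac{ds}s.$$

Next, $\min(\ell,L)\le2\tanh(\ell/2)+L\psi(\ell)$. For $\ell\le0$, this follows from $\ell\le2\tanh(\ell/2)$. For $0\le\ell\le L$, it follows from $\ell\le2\sinh(\ell/2)$. For $\ell>L$, it holds because the right side is increasing.

The density of $s$ with respect to $ds/s$ is $w(s)=h^{-1}(t/s)^{1/h}\le1/h$. So the second term of (9) is at most

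$$2\int_t^1w(s)\tanh\frac\ell2\,\frac{ds}s+\frac{3L}h\int_t^1\psi(\ell)\frac{ds}s.\tag{11}$$

**Step 3: summing over tokens.** In (11), enlarge the sum over $M_t$ to a sum over $M_s$. This only increases the $\psi$ term. Since $\tanh\ge-1$, the expected correction to the other term is at most

$$2d\langle s-t\rangle=\frac{2tdh}{1-h}\le4tdh.$$

The superlevel sets of $w$ on $(t,1]$ are intervals, so $w$ is a mixture of interval indicators with total weight at most $1/h$. Lemma 1 therefore bounds the two enlarged sums by $(7+7.5L)K/h\le10LK/h$. Applying Lemma 2 to (10), we obtain

$$\mathcal R_k\le tg(t)+3Ltd\,\langle\Gamma([t,s])\rangle+4tdh+\frac{10LK}h.\tag{12}$$

**Step 4: summing over steps.** The weight of step $k$ is $1/k=1/(Tt_k)$. By (2), the first terms of (12) total at most $H(q)+d\log N/T$. Since $\frac1T\sum_kt_k^{-1/2}\le2$, the last two terms total at most $(8+20L)d\sqrt\kappa$. The steps with $t_k<4\kappa$ cost at most $4\kappa d\log N\le2\sqrt\kappa\,d\log N$.

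It remains to sum the $\Gamma$ terms. For $t\le v\le1$, we have $\mathbb P(s\ge v)=(t/v)^{\sqrt{t/\kappa}}$. This is at most $e^{-(v-t)/\sqrt{2\kappa}}$ when $t\ge v/2$, and at most $2^{-\sqrt{t/\kappa}}$ otherwise. Comparison with integrals gives

$$\frac1T\sum_{k:\,t_k\le v}(t_k/v)^{\sqrt{t_k/\kappa}}\le\frac1T+\sqrt{2\kappa}+\frac{2\kappa}{\log^22}\le\frac1T+4\sqrt\kappa.$$

Integrating against $\Gamma(dv)$ bounds these terms by $3Ld(1/T+4\sqrt\kappa)$. Adding all contributions, with $L\le4.33\log N$ and $8\le12\log N$, proves the theorem. ∎

### A.4 Proof of Corollary 1

Let $\mathcal D$ be the compact convex set of denoisers whose probabilities are all at least $\rho/N$. It contains the denoiser of Algorithm 1 for every $q$. On $\mathcal D$, each $\mathcal L_r(\cdot\,;x)$ is convex and continuous. Let $q$ range over distributions on the support of $p$. The minimax theorem and Theorem 1 give

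$$\min_{D\in\mathcal D}\max_q\mathbb E_q[\mathcal L_r(D;x)+\log p(x)]\le\max_q\big[\varepsilon d\log N-D_{KL}(q\|p)\big]=\varepsilon d\log N.$$

Taking point masses for $q$ proves the first claim. Proposition 1 gives the second. ∎

### A.5 Proof of Theorem 2

The loss is nondecreasing in $r$, so after adjusting $c$ it suffices to treat $\rho$ below a small absolute constant. Set

$$J=\Big\lceil\frac4{\sqrt{\rho\log_2(1/\rho)}}\Big\rceil,\qquad n=\lfloor d/J\rfloor,\qquad b=\lfloor\log_2N\rfloor,\qquad r=\lfloor\rho d\rfloor.$$

For small $\rho$, we have $J\ge6$ and $\frac32\rho J\le\sqrt\rho$. All limits below are as $d\to\infty$.

**The distribution.** Identify a subset of $V$ with $\mathbb F_2^b$. Use $J$ independent blocks of length $n$, and make the remaining tokens constant. For block $j$, draw a uniform binary matrix $G_j$ with $n$ rows and $m_j=\lfloor(1-j/J)n\rfloor$ columns. Given the matrices, the tokens of block $j$ are the rows of $G_jZ_j$, where $Z_j$ is a uniform $m_j\times b$ binary matrix.

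**A vulnerable block.** Fix $t=t_k\le1/2$ and let $j=\lceil tJ\rceil+1$. Let $n'$ be the number of visible positions in block $j$. Let $\mathcal E$ be the event that

$$n'\ge\frac n3,\qquad\frac n{2J}\le n'-m_j\le\frac{3n}J,\qquad\text{and the visible rows of }G_j\text{ have rank }m_j.$$

Rank deficiency has conditional probability at most $2^{m_j-n'}$. Together with binomial concentration, this gives $\mathbb P(\mathcal E\mid i\in M_t)\to1$, uniformly in $i$ and $t$. On $\mathcal E$, the clean visible tokens determine the whole block.

Let $w=\lfloor r/2\rfloor$. On $\mathcal E$, for large $d$,

$$\log_2\binom{n'}w\ge w\log_2\frac{2n}{3r}\ge(1-o(1))\frac{\rho Jn}4\log_2\frac1\rho\ge(4-o(1))\frac nJ>n'-m_j.$$

The column space of the visible submatrix has $2^{n'-m_j}$ cosets. So two distinct vectors of weight $w$ lie in the same coset. Hence there is $a\ne0$ such that $G_ja$ has at most $r$ nonzero visible entries. Choose $a$ as a function of the mask and the visible rows. Each masked entry of $G_ja$ is then a fair bit.

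**The attack.** Off $\mathcal E$, do nothing. On $\mathcal E$, draw a uniform $\omega\in\mathbb F_2^b$ and show the visible rows of

$$G_j(Z_j+a\omega^\top)$$

in place of those of $G_jZ_j$. This changes at most $r$ tokens. The matrix $Z_j+a\omega^\top$ is uniform and independent of $\omega$. Therefore every masked token with $(G_ja)_i=1$ is uniform on $\mathbb F_2^b$ given the attacked input.

Any denoiser's expected loss on a token is at least that token's conditional entropy. On $\mathcal E$, the entropy of each token just described rises from zero to $b\log2$, and no token's entropy falls. Averaged over the matrices, the optimal loss at this step therefore rises by at least $(1-o(1))\frac{tn}2\,b\log2$.

The step has weight $1/(Tt)$, and at least $T/3$ steps have $t\le1/2$. So, for some choice of the matrices,

$$\min_D\mathcal L_r(D)-\min_D\mathcal L_0(D)\ge\Big(\frac16-o(1)\Big)n\,b\log2.$$

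Now use $\min_D\mathcal L_0(D)\ge H(q)$, the bound $b\log2\ge\frac12\log N$, and the definition of $J$. ∎

## Appendix B: Proofs in Section 5

*Proof of Theorem 3.* Write $y=y_t$ and $\delta=u-y$. By (4), $H(\delta)\le K$. Let $p$ be the law of $y$ and $\tilde p$ its perturbed version. Let $W(b\mid a)=(1-t)\mathbb 1\{a=b\}+t\mu(b)$ be the forward channel.

**The denoiser.** For a distribution $w$ on $V$ and a symbol $b$ with $w(b)>0$, define

$$\Phi(w,b)=(1-\omega)\mathbf 1_b+\omega\,\frac{w-t\mu}{1-t},\qquad\omega=\min\Big(1,\frac{t\mu(b)}{w(b)}\Big).$$

By Bayes' rule, $\Phi(\pi W,b)$ is the posterior of a token with prior $\pi$ after observing $b$.

Draw $s\sim\mathrm{Unif}(0,h)$ and fresh masking times, and set $\hat w=\tilde p^i(\cdot\mid u_s^{-i})$. Project $\Phi(\hat w,u^i)$ onto the probability simplex, and let $D^i(u)$ be the average of this projection. By convexity, it suffices to bound the loss before averaging. The positions with $\delta^i\ne0$ contribute at most $2r\le2K$.

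**Two information bounds.** Let $\mathcal G_i=\sigma(s,\delta,y_s^{-i})$. Let $Q$ be the conditional law of $(x_0^i,y^i)$ given $\mathcal G_i$, with marginals $\pi$ and $Q_2$. Define

$$\alpha_i=D_{KL}(Q\,\|\,\pi\otimes W),\qquad\beta_i=\mathbb 1\{\delta^i=0\}\,D_{KL}(Q_2\,\|\,\hat w).$$

By convexity, $\mathbb E\alpha_i$ is at most the expected divergence of the law of $y^i$ given $(x_0,\mathcal G_i)$ from $W(\cdot\mid x_0^i)$. Conditionally on $(x_0,\delta)$, apply (1) to $y$ twice: once with its conditional law and once with $W^{\otimes d}(\cdot\mid x_0)$. Subtracting gives a nonnegative integrand. Restricting the integral to $[0,h]$, we obtain

$$\sum_i\mathbb E\alpha_i\le\frac{I(y;\delta\mid x_0)}h\le\frac Kh.$$

In the same way, compare the law of $u$ given $\delta$ with $\tilde p$. By (4),

$$\sum_i\mathbb E\beta_i\le\frac1h\,\mathbb E\log\frac{\mathbb P(y\mid\delta)}{\nu(\delta)p(y)}\le\frac{I(y;\delta)+K}h\le\frac{2K}h.$$

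**Estimation error.** Work on the event $\delta^i=0$, which belongs to $\mathcal G_i$. Let $w=\pi W$ and $b\sim Q_2$. The chain rule and Pinsker's inequality give

$$\mathbb E_b\|Q(\cdot\mid b)-\Phi(w,b)\|^2\le2\alpha_i,\qquad D_{KL}(Q_2\|w)\le\alpha_i,\qquad\|w-\hat w\|^2\le4(\alpha_i+\beta_i).$$

Let $\omega,\hat\omega$ be the weights in $\Phi(w,b)$ and $\Phi(\hat w,b)$. Then $|\omega-\hat\omega|\le\min(1,|\log(w(b)/\hat w(b))|)$. Apply the inequality $\min(1,z^2)\le e\,(e^{-z}-1+z)$ to $z=\log(Q_2(b)/w(b))$ and to $z=\log(Q_2(b)/\hat w(b))$. This gives

$$\mathbb E_b|\omega-\hat\omega|^2\le2e(\alpha_i+\beta_i).$$

Moreover,

$$\Phi(w,b)-\Phi(\hat w,b)=(\omega-\hat\omega)(\pi-\mathbf 1_b)+\hat\omega\,\frac{w-\hat w}{1-t}.$$

Combining these estimates with $\|\pi-\mathbf 1_b\|^2\le2$ yields

$$\mathbb E_b\|Q(\cdot\mid b)-\Phi(\hat w,b)\|^2\le\frac{3(6+4e)(\alpha_i+\beta_i)}{(1-t)^2}\le\frac{51(\alpha_i+\beta_i)}{(1-t)^2}.$$

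Projection onto the simplex does not increase this error. The loss on $\{\delta^i=0\}$ is therefore at most this error plus the conditional variance of $\mathbf 1_{x_0^i}$ given $(\mathcal G_i,y^i)$.

From $(s,y^i,y_s^{-i})$ we can simulate $y_{t+s(1-t)}$: mask token $i$ with probability $s$, and fill every mask with a draw from $\mu$. Since $t+s(1-t)\le t+h$, the expected conditional variances sum to at most $m(t+h)$. The total loss is thus at most

$$m(t+h)+\frac{153K}{(1-t)^2h}+2K,$$

which proves the theorem. ∎
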